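# Three Labels Suffice: Model-Free Uncertainty Quantification for Rewards under Heterogeneous Human Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for rewards learned from pairwise comparisons when annotators differ in rationality. This variation is usually treated as a nuisance. We show that, under random assignment, it permits inference with no model for the reward. Suppose that $n$ comparisons have arbitrary bounded reward gaps and receive $m$ labels each. We find the optimal rate for a confidence interval for the average gap. If rationality is constant, the interval cannot shrink for any fixed $m$. If rationality is spread over a positive interval, the optimal length for $m\le2$ has exact order $n^{-\omega/2}$, where $\omega<1$ is an explicit ratio of elliptic integrals. At $m=3$ it drops to $n^{-1/2+o(1)}$, however narrow the spread. The same exponents are attainable when the rationality parameters are unknown. These results yield tests for the average reward of a population with conflicting tastes, and finite-sample intervals and best-of-$N$ guarantees for linear rewards of any dimension up to $n$.

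## 1 Introduction

Reward models for large language models (LLMs) are trained on comparisons made by people of unequal reliability. Liu, Lu and Sun (2025) describe such data by a scale heterogeneity model (Fiebig et al., 2010). Given a prompt $s$, an annotator with context $x$ prefers answer $a^{(1)}$ to answer $a^{(0)}$ with probability
$$\mu\big(\sigma_\gamma(x)[r(s,a^{(1)})-r(s,a^{(0)})]\big),\qquad \sigma_\gamma(x)=\psi_0(x)+\gamma^\top\psi(x).\tag{1}$$
Here $\mu$ is the logistic function and $\sigma_\gamma(x)$ is the annotator's rationality. They prove that alternating gradient descent, started near the truth, is asymptotically normal. Their theory requires a linear reward of fixed dimension that all annotators share. Two tasks show why one wants to remove these conditions.

**Example 1 (comparing two LLMs).** Let $\Delta$ be the difference between the rewards that a random user assigns to the answers of two LLMs. We wish to test $H_0:\mathbb E\Delta=0$. With one label per user and a common rationality, even the sign of $\mathbb E\Delta$ is unidentified (Gölz, Haghtalab and Yang, 2025). No fixed number of repeated labels repairs this (Aiyer and Shao, 2026).

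**Example 2 (pessimistic best-of-$N$).** A pessimistic best-of-$N$ (BoN) policy returns the candidate answer with the largest lower confidence bound. Standard finite-sample bounds for a linear reward of dimension $d_1$ either lose a factor $\sqrt{d_1}$ (Zhu, Jordan and Jiao, 2023) or require $n\gtrsim d_1^2$ (Jun et al., 2021). In the application of Liu, Lu and Sun, $d_1=2048$ and $n$ is about 34,000.

In both examples the difficulty is that a label responds nonlinearly to the reward gap, so averaging labels does not average rewards. We show that heterogeneous rationality can undo this nonlinearity, and we determine the cost. The table gives the optimal length of a confidence interval for the average gap when nothing is assumed about the gaps except a bound.

| Distribution of rationality | One or two labels | Any fixed number $m\ge3$ |
|---|---|---|
| finitely many values | $1$ | $1$ |
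| density on $[\ell,u]$, $\ell>0$ | $n^{-\omega/2}$, with $0<\omega<1$ | $n^{-1/2+o(1)}$ |
| density on $[0,u]$ | $(\log n)^{3/2}n^{-1/2}$ | $n^{-1/2+o(1)}$ |

A second label does not improve the rate. A third makes binary feedback almost as informative as noisy numerical ratings.

### 1.1 Major Contribution

- **Method.** We turn the labels of one comparison into a *cardinal score* whose mean is almost exactly the reward gap. Linear methods then apply directly (Theorem 1).
- **Theory.** We prove the upper and lower bounds in the table (Theorem 2). We attain the same exponents when $\gamma$ is unknown, without an initial value or a model for the reward (Theorem 3).
- **Applications.** We obtain a valid, consistent test for Example 1 from one label per user. For Example 2 we obtain bounds whose multiplier is free of $d_1$, on every design of full rank.

The essential requirement is that some observed, continuous determinant of rationality is assigned independently of the gaps. A randomized time allowance is one candidate. Liu, Lu and Sun do not need this requirement, and their intervals are shorter when their assumptions hold. Our results concern rates. The constants are not optimized, and we report no experiments.

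### 1.2 Related Literature

**Heterogeneous Human Preferences.** At a common rationality $\beta$, Gölz et al. (2025) show that every rule using one comparison per user can lose a factor $(\beta/2)\coth(\beta/2)$ in average utility. Aiyer and Shao (2026) show that resolving an average gap $\Delta_0$ requires allowing $\Theta(\log(1/\Delta_0))$ repeated labels, although a randomized scheme uses only $O(1)$ on average. Echenique et al. (2026) recover average utilities from response times. We use binary labels and at most three per comparison.

**Uncertainty Quantification for the BTL Model.** Constant rationality gives the Bradley–Terry–Luce (BTL) model. Besides the bounds in Example 2, the proportional asymptotics of Sur and Candès (2019) apply to it when the features are Gaussian. Our intervals need no distribution for the features and no bound on their leverage.

**Mixtures and Extrapolation.** Fox et al. (2012) identify the random coefficients logit model through analyticity and derivatives at the origin. Rationality plays the role of their regressor, in the spirit of Lewbel (2000). Qualitative identification with known rationality is therefore their idea. We also use the modulus of continuity approach to linear functionals (Donoho, 1994) and the range criterion for root-$n$ estimation (van der Vaart, 1991; Escanciano, 2016). Fractional rates caused by analytic continuation appear in Polyanskiy, Suresh and Wu (2017) and Demanet and Townsend (2019). To our knowledge, the rates for continuous rationality, the transition at three labels and the treatment of unknown $\gamma$ are new.

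### 1.3 Paper Organization

Section 2 sets out the model and Section 3 constructs the scores. Section 4 states the main results, and Section 5 returns to the two examples. The supplement contains all proofs.

## 2 Problem Formulation

Comparison $i\le n$ has a latent reward gap $\Delta_i$. It receives labels $Y_{i1},\dots,Y_{im}\in\{-1,1\}$, given at rationalities $\sigma_{i1},\dots,\sigma_{im}$. Conditionally on the gaps and rationalities, the labels are independent, and $Y_{ij}=1$ with probability $\mu(\sigma_{ij}\Delta_i)$. Equivalently,
$$\mathbb E[2Y_{ij}\mid\sigma_{ij},\Delta_i]=f(\sigma_{ij}\Delta_i),\qquad f(x)=2\tanh(x/2).\tag{2}$$

**Assumption 1.** The gaps are independent, and $|\Delta_i|\le B$ for a known $B$.

The laws of the gaps are otherwise arbitrary and may differ across $i$. If they are point masses, we have model (1) with an unrestricted reward function, and the $m$ labels may come from different annotators. If $\Delta_i$ is random, it represents the taste of a random user who supplies all $m$ labels, as in Aiyer and Shao (2026).

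**Assumption 2.** The $\sigma_{ij}$ are observed, independent of the gaps, and i.i.d. from a known law $\Pi$ with bounded support.

We call $\Pi$ *spread on* $[\ell,u]$, where $\ell<u$, if it has a density $p$ that vanishes outside this interval and lies between two positive constants on it. Reversing a label reverses the sign of its rationality, so we take $\ell\ge0$. Section 4.3 removes the requirement that rationality be observed.

Write $\bar\Delta_i=\mathbb E\Delta_i$. The target is $\sum_ic_i\bar\Delta_i$ for a given nonrandom $c\in\mathbb R^n$. Constants denoted by $C$ may change from line to line. They do not depend on $n$, on $c$, on the laws of the gaps, or on the bias level $\eta$ below.

## 3 Cardinal Scores from Heterogeneous Human Feedback

A *score* $W$ is a function of the labels and rationalities of one comparison. Let $\mathbb E_t$ denote expectation when the gap equals $t$. The *bias* of $W$ is $\sup_{|t|\le B}|\mathbb E_tW-t|$, and we put $\|W\|_2^2=\sup_{|t|\le B}\mathbb E_tW^2$.

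The derivative of $\sigma\mapsto f(\sigma t)$ at zero is $t$. A score should therefore extrapolate from the observed rationalities to zero. The obstacle is that this function has poles on the imaginary axis, as near to the origin as $h=\pi/B$.

For $0<\ell<u$, let $S(v)=|(v+h^2)(v-\ell^2)(v-u^2)|^{1/2}$ and $A=\pi^{-1}\int_{\ell^2}^{u^2}dv/S(v)$. Define
$$\tau_0=\frac1A\int_{-h^2}^{0}\frac{dv}{S(v)},\quad \tau=\frac1A\int_{-h^2}^{\ell^2}\frac{dv}{S(v)},\quad \varphi(\sigma)=\frac1A\int_{\ell^2}^{\sigma^2}\frac{dv}{S(v)},\quad \omega(\ell,u)=\frac{\tau_0}{\tau}.\tag{3}$$
With $\omega(0,u)=1$, the exponent $\omega$ is continuous on $0\le\ell<u$. It tends to zero as $u\downarrow\ell>0$. For $B=2$ and $[\ell,u]=[1/2,2]$, it is about $0.78$.

**Lemma 1.** *For an integer $K\ge1$, let*
$$w(\sigma)=\frac{2\sinh(K\tau)}{\pi\cosh(K\tau_0)}\cdot\frac{\sin(K\varphi(\sigma))}{\sigma^2}\quad\text{on }[\ell,u],$$
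*and let $w=0$ elsewhere. Then $|w(\sigma)|\le e^{K(\tau-\tau_0)}/\sigma^2$, and for $|t|\le B$,*
$$\Big|\int w(\sigma)f(\sigma t)\,d\sigma-t\Big|\le\frac{|t|}{\cosh(K\tau_0)}.$$

The one-label score is $W=2Yw(\sigma)/p(\sigma)$. With three labels we can remove the nearest poles, by means of the following fact.

**Lemma 2.** *Let $\mathcal P_j$ be the linear span of $f^{(j)}$ and the products $f^{(j_1)}f^{(j_2)}f^{(j_3)}$ with $j_1+j_2+j_3=j$. Then $f'\in\mathcal P_j$ for every odd $j$, and $f''\in\mathcal P_j$ for every even $j\ge0$.*

For instance, $f'=f'''+\frac32(f')^3-\frac34ff'f''$. Section 4.1.1 explains how such identities produce a score. Any score can then be used as follows.

> **Algorithm 1: Reward Inference with Cardinal Scores**
>
> **Input:** the data, weights $c$, a level $\alpha$, and a score $W$ with bias at most $\eta$.
>
> 1. Evaluate the score $W_i$ of each comparison.
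> 2. Set $q_\alpha=\eta\sqrt n+\min\big\{\|W\|_2/\sqrt\alpha,\ \|W\|_\infty\sqrt{2\log(2/\alpha)}\big\}$.
>
> **Output:** the interval $\sum_ic_iW_i\pm q_\alpha\|c\|_2$.

## 4 Theoretical Results

### 4.1 Uncertainty Quantification of Reward Learning

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 covers $\sum_ic_i\bar\Delta_i$ with probability at least $1-\alpha$ for every $n$. If $\Pi$ is spread on $[\ell,u]$, then for every $0<\eta\le1/2$ there are scores with bias at most $\eta$ and the following sizes.*

*(i) One label and $\ell>0$: $\|W\|_\infty\le C\eta^{-(1-\omega)/\omega}$.*

*(ii) One label and $\ell=0$: $\|W\|_2\le C\log^{3/2}(1/\eta)$ and $\|W\|_\infty\le C\log^2(1/\eta)$.*

*(iii) Three labels: $\|W\|_\infty\le C_\varepsilon\eta^{-\varepsilon}$, for any prescribed $\varepsilon>0$.*

Take $\eta=n^{-\omega/2}$ in (i) and $\eta=n^{-1/2}$ in (ii) and (iii). For fixed $\alpha$ this gives, respectively,
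$$q_\alpha\le Cn^{(1-\omega)/2},\qquad q_\alpha\le C(\log n)^{3/2},\qquad q_\alpha\le C_\varepsilon n^{\varepsilon}.\tag{4}$$
If each $\bar\Delta_i$ were observed directly with standard Gaussian noise, the multiplier would be a normal quantile. Thus $q_\alpha$ measures the price of binary feedback.

#### 4.1.1 Challenges and Outline of Proof of Theorem 1

The difficulty in (iii) is that all rationalities may be close together and far from zero. Extrapolating $f(\sigma t)$ then amplifies the noise by a large power of $1/\eta$.

Derivatives at a point inside $[\ell,u]$ are much cheaper. One label estimates $\partial_\sigma^jf(\sigma t)=t^jf^{(j)}(\sigma t)$ at a cost polynomial in $\log(1/\eta)$. Each factor of $t$, however, raises the order of every pole.

Three labels estimate triple products of these derivatives. By Lemma 2, they therefore estimate $t^jf''(\sigma t)$ for every even $j$, with no increase in the order of the poles. We can thus estimate $P(\sigma t)f''(\sigma t)$ for any even polynomial $P$. Choosing $P$ to vanish at the first several poles gives a response curve that is analytic in an arbitrarily large disc. Extrapolating this curve to zero costs an arbitrarily small power of $1/\eta$.

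Two labels cannot play this role, because the mean of their product is even in $t$ and the target is odd.

### 4.2 Minimax Optimality

Fix $m$ and $\alpha\in(0,1/4]$. Consider all intervals that cover $n^{-1}\sum_i\bar\Delta_i$ with probability at least $1-\alpha$ whenever Assumption 1 holds. Let $\mathcal L_n$ be the infimum of their worst-case expected lengths.

**Theorem 2.** *Under Assumption 2, the following hold as $n\to\infty$.*

*(a) If $\Pi$ has finite support, then $\mathcal L_n\asymp1$.*

*(b) If $\Pi$ is spread on $[\ell,u]$ with $\ell>0$ and $m\le2$, then $\mathcal L_n\asymp n^{-\omega(\ell,u)/2}$.*

*(c) If $\Pi$ is spread on $[0,u]$ and $m\le2$, then $\mathcal L_n\asymp(\log n)^{3/2}n^{-1/2}$.*

*(d) If $\Pi$ is spread on any interval and $m\ge3$, then $\mathcal L_n=n^{-1/2+o(1)}$ and $\sqrt n\,\mathcal L_n\to\infty$.*

*The lower bounds remain true when only nonrandom gaps are allowed.*

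The last statement means that the lower bounds already hold for a reward shared by all annotators. Part (d) determines the exponent and shows that the $o(1)$ term is necessary. We do not determine the size of that term.

### 4.3 Unknown Rationality Parameters

We now return to the rationality function in (1), writing $\xi=\psi_0(x)$.

**Assumption 3.** We have $\sigma_{ij}=\xi_{ij}+\gamma_*^\top\psi_i$, where $\gamma_*$ is an unknown point of a known compact set $\Gamma\subset\mathbb R^{d_2}$. The $\psi_i$ are known and nonrandom, with $\|\psi_i\|_2\le1$. The $\xi_{ij}$ are observed, independent of the gaps, and i.i.d. with a known density $p$ spread on $[\ell_0,u_0]\subset\mathbb R$. For a known $\kappa>0$, we have $u_0+\gamma^\top\psi_i\ge\kappa$ for all $i$ and $\gamma\in\Gamma$, and the smallest singular value of
$$\Sigma=\frac1n\sum_{i=1}^n\bar\Delta_i\psi_i\psi_i^\top$$
is at least $\kappa$.

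Tastes and prompts may depend arbitrarily on the demographic covariates $\psi_i$. Only $\xi$ must be randomized. When $m>1$, the labels of a comparison share the same $\psi_i$.

If $\psi_i$ indicates one of several groups of comparable size, the condition on $\Sigma$ says that each group has a nonzero average gap. This can be arranged by drawing $a^{(1)}$ from a clearly stronger LLM. Some signal is needed to estimate $\gamma_*$, since zero gaps reveal nothing about it.

Let $\omega(\gamma)=\min_i\omega\big((\ell_0+\gamma^\top\psi_i)_+,\,u_0+\gamma^\top\psi_i\big)$. Put $\omega_*=\omega(\gamma_*)$ if $m\le2$, and $\omega_*=1$ if $m\ge3$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and fix $\varepsilon>0$. There are estimators $\hat\gamma$ and $\hat W_1,\dots,\hat W_n$ such that, for every $c\in\mathbb R^n$, with probability at least $1-C/n$,*
$$\|\hat\gamma-\gamma_*\|_2\le Cn^{-\omega_*/2+\varepsilon},\qquad \Big|\sum_ic_i(\hat W_i-\bar\Delta_i)\Big|\le Cn^{(1-\omega_*)/2+\varepsilon}\|c\|_2.$$
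*The constant depends only on $B,p,\Gamma,\kappa$ and $\varepsilon$.*

For $m\ge3$, the half-width $n^{2\varepsilon}\|c\|_2$ therefore gives coverage $1-O(1/n)$. For $m\le2$, continuity of $\omega$ gives the same conclusion for the half-width $n^{(1-\omega(\hat\gamma))/2+2\varepsilon}\|c\|_2$.

The exponent in the second bound cannot be improved in general. Take $\psi_i\equiv1$ and $\kappa\le B/3$, give two thirds of the comparisons the gap $B$, and apply Theorem 2 to the remaining third.

## 5 Hypothesis Test and Pessimistic BoN Policy

Throughout this section, Assumptions 1 and 2 hold and $\Pi$ is spread on an interval.

### 5.1 Application to the Hypothesis Test of Reward Difference

In Example 1, take $c_i=1/n$ and reject $H_0$ when the interval of Algorithm 1 excludes zero. This test has level $\alpha$ for every distribution of tastes. By (4), it detects an average gap $\Delta_0$ with probability at least $1-\alpha$ from $\Delta_0^{-2/\omega-o(1)}$ users who give one label each. With three labels each, $\Delta_0^{-2-o(1)}$ users suffice.

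Given finitely many alternatives, we can estimate each average gap against a reference and select the largest. The average utility of this rule converges to the optimum. Its distortion is therefore one, which Gölz et al. (2025) show to be impossible with one comparison per user at a common rationality.

For individual answers, suppose that the average reward is $r_{\theta_*}(s,a)=\theta_*^\top\phi(s,a)$. Then $\bar\Delta_i=\theta_*^\top z_i$, where the feature differences $z_i\in\mathbb R^{d_1}$ are treated as fixed.

**Corollary 1.** *Suppose that $\Lambda=\sum_iz_iz_i^\top$ is invertible, and let $\hat\theta=\Lambda^{-1}\sum_iz_iW_i$. For every $\phi\in\mathbb R^{d_1}$, with probability at least $1-\alpha$,*
$$|\phi^\top(\hat\theta-\theta_*)|\le q_\alpha\|\phi\|_{\Lambda^{-1}}.$$

Taking $\phi=\phi(s,a^{(1)})-\phi(s,a^{(0)})$ tests whether two answers have equal reward.

The powers of $n$ in (4) are optimal over designs. Indeed, let the $z_i$ be the coordinate vectors of $\mathbb R^n$ and let $\phi=n^{-1}(1,\dots,1)^\top$. This is the problem of Theorem 2. On this design, constant rationality forces a multiplier of order $\sqrt{d_1}$ for every fixed $m$.

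### 5.2 Application to the Pessimistic BoN Policy

Draw a prompt $s$ and $N$ candidates independently of the training data, and suppose that their rewards differ by at most $B$. Let $a_*(s)$ be the best candidate. Let $\hat a(s)$ maximize $\hat\theta^\top\phi(s,a)-q_{\alpha/N}\|\phi(s,a)\|_{\Lambda^{-1}}$ among the candidates.

**Corollary 2.** *Under the conditions of Corollary 1,*
$$\mathbb E\big[r_{\theta_*}(s,a_*(s))-r_{\theta_*}(s,\hat a(s))\big]\le2q_{\alpha/N}\,\mathbb E\|\phi(s,a_*(s))\|_{\Lambda^{-1}}+\alpha B.$$

With three labels, $q_{\alpha/N}\le C_\varepsilon n^\varepsilon\sqrt{\log(2N/\alpha)}$. With one label and $\ell=0$, the factor $n^\varepsilon$ can be replaced by $\log^2n$. Neither multiplier involves $d_1$.

---

# Supplementary Materials

Sections S.1 and S.2 prove the two lemmas. Sections S.3 to S.5 prove the theorems, and Section S.6 proves the corollaries. Section S.7 records classical polynomial inequalities.

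## S.1 Proof of Lemma 1

On the closed upper half-plane, define
$$U(v)=\frac1A\int_{-h^2}^v\frac{dx}{\{(x+h^2)(\ell^2-x)(u^2-x)\}^{1/2}},$$
with the root positive on $(-h^2,\ell^2)$. This is the Schwarz–Christoffel map onto a rectangle. It sends $-h^2,\ell^2,u^2,\infty$ to the vertices $0,\tau,\tau+i\pi,i\pi$. Moreover, $U(0)=\tau_0$, and $U(\sigma^2)=\tau+i\varphi(\sigma)$ for $\sigma\in[\ell,u]$. Extend $g=\operatorname{Re}U$ to the whole plane by $g(\bar v)=g(v)$.

The function $\Psi=\cosh(KU)$ is bounded, and it is real on the real axis outside $[\ell^2,u^2]$. By reflection, it is analytic on the Riemann sphere outside this segment. It satisfies $|\Psi|\le\cosh(Kg)$. In particular, $|\Psi|\le1$ on $(-\infty,-h^2]$, whereas $\Psi(0)=\cosh(K\tau_0)$.

On the upper side of the segment, the imaginary part of $\Psi(\sigma^2)$ is $b(\sigma)=\sinh(K\tau)\sin(K\varphi(\sigma))$. Cauchy's formula gives
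$$\Psi(v)-\Psi(\infty)=\frac2\pi\int_\ell^u\frac{\sigma\,b(\sigma)}{\sigma^2-v}\,d\sigma.\tag{S1}$$
Subtracting the value at $-v$ from the value at $0$, we obtain
$$\int w(\sigma)\frac{\sigma v}{\sigma^2+v}\,d\sigma=1-\frac{\Psi(-v)}{\Psi(0)},\qquad v>0.\tag{S2}$$

For $0<|t|\le B$, put $v_k=k^2\pi^2/t^2\ge h^2$. Summing over positive odd $k$, the partial fraction expansion of $f$ reads
$$f(x)=\sum_{k\text{ odd}}\frac{8x}{x^2+k^2\pi^2},\qquad f(\sigma t)=t\sum_{k\text{ odd}}\frac8{k^2\pi^2}\cdot\frac{\sigma v_k}{\sigma^2+v_k}.\tag{S3}$$
The weights $8/(k\pi)^2$ sum to one, and $|\Psi(-v_k)|\le1$. Combining (S2) and (S3) proves the bias bound. The bound on $w$ follows from its definition. ∎

The substitution $v+h^2=(\ell^2+h^2)\sin^2\vartheta$ also shows that $\omega$ is the ratio of the integrals of $\{u^2+h^2-(\ell^2+h^2)\sin^2\vartheta\}^{-1/2}$ over $[0,\arctan(h/\ell)]$ and $[0,\pi/2]$. This gives the properties stated after (3).

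## S.2 Proof of Lemma 2

We have $f'=1-f^2/4$. By induction, $f^{(j)}$ is a polynomial in $f$ of exact degree $j+1$, with the parity of $j+1$. For $j\ge1$ it is divisible by $1-f^2/4$.

For odd $j$, let $\mathcal V_j$ be the space of even polynomials in $f$ that have degree at most $j+3$ and are divisible by $1-f^2/4$. It has the basis $f',f''',\dots,f^{(j+2)}$, and it contains $\mathcal P_j$. We show by induction that $\mathcal P_j=\mathcal V_j$. For $j=1$, the functions $f'$ and $f^2f'$ span $\mathcal V_1$.

Suppose that $\mathcal P_j=\mathcal V_j$. Differentiation maps each $\mathcal P_i$ into $\mathcal P_{i+1}$, so $\mathcal P_{j+2}$ contains $f''',f^{(5)},\dots,f^{(j+4)}$. These functions span a hyperplane in $\mathcal V_{j+2}$, and each has integral zero over $\mathbb R$. On the other hand, $f^2f^{(j+2)}\in\mathcal P_{j+2}$, and integration by parts gives
$$\int_{\mathbb R} f^2f^{(j+2)}=-4\int_{\mathbb R} f'f^{(j+2)}=\pm4\int_{\mathbb R}\big(f^{((j+3)/2)}\big)^2\ne0.$$
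Hence $\mathcal P_{j+2}=\mathcal V_{j+2}$.

Thus $f'\in\mathcal P_j$ for all odd $j$, and differentiation gives $f''\in\mathcal P_{j+1}$. Finally, $f''=-f/2+f^3/8\in\mathcal P_0$. ∎

## S.3 Proof of Theorem 1

The $W_i$ are independent, and the bias of $\sum_ic_iW_i$ is at most $\eta\|c\|_1\le\eta\sqrt n\|c\|_2$. Coverage follows from the inequalities of Chebyshev and Hoeffding. The constructions below use only a positive lower bound for $p$ on $[\ell,u]$.

**Part (i).** In Lemma 1, take the smallest $K\ge1$ with $2Be^{-K\tau_0}\le\eta$. Then $e^{K(\tau-\tau_0)}\le C\eta^{-(1-\omega)/\omega}$.

**Part (ii).** Apply Lemma 1 on the interval $[1/K,u]$, where $K\ge2/u$. We have $(u^2+h^2)^{-1/2}\le A\le1/h$. It follows from (3) that $\tau_0\ge1/C$ and $\tau-\tau_0\le C/K$. Hence $|w(\sigma)|\le C\sigma^{-2}$ on $[1/K,u]$, so that $\|W\|_\infty\le CK^2$ and $\|W\|_2^2\le CK^3$. A choice of $K$ of order $\log(1/\eta)$ makes the bias at most $\eta$.

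**Part (iii).** For later use, let $\mathbb E_{t,\delta}$ denote expectation when the gap is $t$ and every true rationality exceeds its recorded value by $\delta$. The present proof needs only $\delta=0$.

*Step 1: derivatives.* Let $I$ be the middle third of $[\ell,u]$, and let $r=\min\{(u-\ell)/3,h/4\}$. For $|t|\le B$, the function $\zeta\mapsto f(\zeta t)$ is analytic and bounded by 2 on $|\operatorname{Im}\zeta|\le h/2$. Its Taylor polynomial of degree $L$ at any real point therefore has error at most $2^{1-L}$ within distance $r$.

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[-r,r]$. For $j\le L$, put $\mathcal K_j(y)=\sum_{q\le L}e_q^{(j)}(0)e_q(y)$ on $[-r,r]$, and $\mathcal K_j=0$ elsewhere. Then $\int\mathcal K_jP=P^{(j)}(0)$ for every polynomial $P$ of degree at most $L$. Lemma S5 gives $\|\mathcal K_j\|_\infty\le C_jL^{2j+2}$. For a label $Y$ with recorded rationality $\sigma'$, and any $\sigma\in I$, it follows that
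$$\mathbb E_{t,\delta}\,\frac{2Y\mathcal K_j(\sigma'-\sigma)}{p(\sigma')}=t^jf^{(j)}((\sigma+\delta)t)+O(L^{2j+2}2^{-L}).\tag{S4}$$

*Step 2: removing poles.* Fix an integer $k$, and define
$$P_k(x)=-2\prod_{j\le k,\ j\text{ odd}}\Big(1+\frac{x^2}{j^2\pi^2}\Big)^4,\qquad F=P_kf'',\qquad \tilde F=P_kf'''.$$
The poles of $f$ are simple and lie at the odd multiples of $i\pi$. Hence $F$ and $\tilde F$ are analytic on $|x|\le k$. Since $f''(0)=0$ and $f'''(0)=-1/2$, we have $F(0)=0$ and $F'(0)=\tilde F(0)=1$.

By Lemma 2, for even $j$ the function $t^jf''((\sigma+\delta)t)$ is a fixed linear combination of main terms in (S4) and their triple products. Given the gap, the three pairs of label and rationality are independent. We therefore estimate a triple product by using a different label for each factor. Summing over the monomials of $P_k$, we obtain for each $\sigma\in I$ and $L\ge\deg P_k$ a statistic $Z_\sigma$ with
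$$|Z_\sigma|\le C_kL^{C_k},\qquad \big|\mathbb E_{t,\delta}Z_\sigma-P_k(\sigma t)f''((\sigma+\delta)t)\big|\le C_kL^{C_k}2^{-L}.\tag{S5}$$

*Step 3: extrapolation.* Take equally spaced nodes $\sigma_0,\dots,\sigma_J$ spanning $I$. Let $\lambda_q$ be the value at zero of the $q$th Lagrange polynomial. With $A_0=2eu/|I|$,
$$\sum_{q=0}^J|\lambda_q|\le\sum_{q=0}^J\frac{(uJ/|I|)^J}{q!\,(J-q)!}\le A_0^J.$$
Suppose that $G$ is analytic and bounded by $M$ on $|\zeta|\le R$, where $R\ge2u$. Subtracting its Taylor polynomial of degree $J$ gives
$$\Big|\sum_q\lambda_qG(\sigma_q)-G(0)\Big|\le2M(A_0u/R)^J.\tag{S6}$$

The constant $A_0$ does not depend on $k$. We may thus fix $k$ so large that $R=k/B$ satisfies $A_0u/R\le A_0^{-2/\varepsilon}$. Define
$$W=\sum_q\lambda_qZ_{\sigma_q}/\sigma_q,\qquad J=\Big\lceil\frac{\varepsilon\log(1/\eta)}{2\log A_0}\Big\rceil,$$
and let $L$ be a sufficiently large multiple of $\lceil\log(1/\eta)\rceil$.

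Apply (S6) to $G(\zeta)=F(\zeta t)/\zeta$, for which $G(0)=t$. Together with (S5), this bounds the bias by $C\eta$. Also $\|W\|_\infty\le CA_0^JL^{C_k}\le C\eta^{-\varepsilon}$. Rescaling $\eta$ by a constant completes the proof. ∎

## S.4 Proofs for Minimax Optimality

For a finite signed measure $\nu$ on $[-B,B]$, let $\|\nu\|$ be its total variation norm and put $G_\nu(\sigma)=\int f(\sigma t)\,d\nu(t)$. Note that $G_\nu'(0)=\int t\,d\nu$. The first two lemmas reduce lower bounds to the construction of measures, and the third supplies such measures.

**Lemma S1.** *Let $Q_0,Q_1$ be laws on $[-B,B]$ whose means differ by $D\ge40B/\sqrt n$. Suppose that the induced laws of the data from one comparison have $\chi^2$ divergence at most $1/(100n)$. Then $\mathcal L_n\ge D/6$, even if only nonrandom gaps are allowed.*

*Proof.* Draw the gaps i.i.d. from $Q_0$ or $Q_1$, and apply the coverage guarantee conditionally on them. By Chebyshev's inequality, their average is within $D/4$ of its mean with probability at least $0.99$. By Pinsker's inequality, the two laws of the full data are within $0.1$ in total variation. Under $Q_0$, the interval therefore meets the $D/4$-neighborhoods of both means with probability at least $1-2\alpha-0.12>1/3$. On this event its length is at least $D/2$. ∎

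**Lemma S2.** *Let $m\le2$ and let $\Pi$ be spread on $[\ell,u]$. Suppose that measures $\nu=\nu_n$ satisfy $\|\nu\|\le C$, $\int_\ell^uG_\nu^2\le C/n$ and $\sqrt n\,G_\nu'(0)\to\infty$. Then $\mathcal L_n\gtrsim G_\nu'(0)$.*

*Proof.* Multiply $\nu$ by a small constant. Form $Q_1$ from the positive part of $\nu$, the reflection about zero of its negative part, and an atom at zero carrying the remaining mass. Let $Q_0$ be the reflection of $Q_1$.

Since $f$ is odd, $G_{Q_1}=G_\nu=-G_{Q_0}$. The product $f(\sigma t)f(\sigma't)$ is even in $t$, so it has the same mean under both laws. Given the rationalities, the probabilities of each label vector thus differ by at most $\sum_j|G_\nu(\sigma_{ij})|$. These probabilities are at least $\mu(-uB)^2$. The $\chi^2$ divergence is therefore at most $C\int_\ell^uG_\nu^2$, and Lemma S1 applies. ∎

**Lemma S3.** *Put $t_0=\min\{B,\pi/(2u)\}$. Let $H$ be even, real on the real axis, analytic and bounded by $M$ on $|\zeta|\le R$, where $R\ge2u$. For every integer $J\ge1$ there is a signed measure $\nu$ on $[-t_0,t_0]$ with $G_\nu'(0)=H(0)$ and*
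$$\|\nu\|\le MR\,e^{4\pi J/(Rt_0)},\qquad \sup_{|\sigma|\le u}|G_\nu(\sigma)-\sigma H(\sigma)|\le C(\|\nu\|+M)4^{-J}.$$

*Proof.* By (S3), $f(x)=\sum_j\beta_jx^{2j+1}$ for $|x|<\pi$, with $0.8\le\pi^{2j}|\beta_j|\le1$. Write $H(\zeta)=\sum_jH_j\zeta^{2j}$, so that $|H_j|\le MR^{-2j}$. On real polynomials $P(t)=\sum_ip_it^i$ of degree at most $2J$, define
$$\mathcal TP=\sum_{j<J}p_{2j+1}H_j/\beta_j.$$

Suppose that $|P|\le1$ on $[-t_0,t_0]$. Lemma S5 and Cauchy's estimate on the circle of radius $2\pi/R$ give $|p_i|\le(R/2\pi)^ie^{4\pi J/(Rt_0)}$. Summing a geometric series, we get $|\mathcal TP|\le MRe^{4\pi J/(Rt_0)}$.

The Hahn–Banach and Riesz theorems represent $\mathcal T$ by a measure $\nu$ with the stated norm. The Taylor series of $G_\nu(\sigma)$ and $\sigma H(\sigma)$ then agree through degree $2J-1$. Their tails obey the stated bound because $ut_0/\pi\le1/2$ and $u/R\le1/2$. ∎

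### S.4.1 Proof of Theorem 2

The upper bounds follow from (4) with $c_i=1/n$, and from the interval $[-B,B]$ in case (a). We prove the lower bounds.

**Part (b).** Take $K=\lceil\log n/(2\tau)\rceil$. With $U$ and $g$ as in Section S.1, let
$$\Phi(v)=\frac{\cosh\{K(\tau-U(v))\}}{\cosh(K\tau)\,\big(h+\sqrt{v+h^2}\big)^2}.$$
This function is real on $(-h^2,\infty)$, so it extends analytically to $\mathbb C\setminus(-\infty,-h^2]$. It satisfies
$$|\Phi(v)|\le Ce^{-Kg(v)},\qquad \Phi(0)\asymp e^{-K\tau_0}\asymp n^{-\omega/2}.\tag{S7}$$
It is $O(1/|v|)$ at infinity, and its boundary values at $-x\le-h^2$ have modulus at most $1/x$. Cauchy's formula therefore gives
$$\Phi(v)=\int_{h^2}^\infty\frac{\varrho(x)}{v+x}\,dx,$$
with $\varrho$ real and $|\varrho(x)|\le1/(\pi x)$.

Let $\nu_0$ be the image of the measure $\pi\varrho(x)\,dx/(8\sqrt x)$ under $x\mapsto\pi/\sqrt x\in(0,B]$. Then $\|\nu_0\|\le C$, and (S3) gives
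$$G_{\nu_0}(\sigma)=\sigma\sum_{k\text{ odd}}k^{-2}\Phi(\sigma^2/k^2).$$
The term $k=1$ has the properties we need. We remove the other terms in two stages.

For an odd prime $q$, subtract from a measure $q^{-1}$ times its image under $t\mapsto t/q$. This replaces $G(\sigma)$ by $G(\sigma)-q^{-1}G(\sigma/q)$ and deletes the terms with $q\mid k$. Doing so for all odd primes up to a constant $k_0$ gives a measure $\nu_1$ with
$$\|\nu_1\|\le C_{k_0},\qquad G_{\nu_1}(\sigma)=\sigma\Phi(\sigma^2)+\sigma H(\sigma).$$
Here $H(\zeta)$ is a sum of terms $k^{-2}\Phi(\zeta^2/k^2)$ over distinct integers $k>k_0$.

Choose $r_0\in(0,h)$ such that $g(v)\ge\tau_0/2$ for $|v|\le r_0^2$, and put $R=k_0r_0$. By (S7), $H$ is analytic and bounded by $Ce^{-K\tau_0/2}$ on $|\zeta|\le R$. Fix $k_0$ so large that $R\ge2u$ and $4\pi\tau/(Rt_0)\le\tau_0/2$. Lemma S3 with $J=\lceil K\tau\rceil$ then gives a measure $\nu_2$ of bounded norm.

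Set $\nu=\nu_1-\nu_2$, so that $G_\nu'(0)=\Phi(0)$. Since $g=\tau$ on $[\ell^2,u^2]$,
$$\sup_{[\ell,u]}|G_\nu|\le Ce^{-K\tau}+C4^{-J}\le Cn^{-1/2}.$$
As $\omega<1$, Lemma S2 gives $\mathcal L_n\gtrsim n^{-\omega/2}$.

**Part (c).** Fix $R\ge\max\{2u,32\pi/t_0\}$. Put $T=\log n/(8R)$ and
$$H(\zeta)=\frac{1-\cos(T\zeta)}{\sqrt{nT}\,\zeta^2}.$$
Then $H(0)=T^{3/2}/(2\sqrt n)$ and $\int_{\mathbb R}\sigma^2H(\sigma)^2\,d\sigma=\pi/n$. On $|\zeta|\le R$ we have $|H|\le T^{3/2}n^{-3/8}$. Lemma S3 with $J=\lceil\log n\rceil$ gives a measure with $\|\nu\|\le CT^{3/2}n^{-1/4}$ and approximation error $O(1/n)$. Lemma S2 proves the claim.

**Parts (a) and (d).** Consider the linear map
$$(\mathcal A\nu)(\sigma,y)=\int\prod_{j\le m}\mu(y_j\sigma_jt)\,d\nu(t).$$
It takes values in $L^2$ of the product of $\Pi^m$ and counting measure on $\{-1,1\}^m$.

No constant $M$ satisfies $|\int t\,d\nu|\le M\|\mathcal A\nu\|_2$ for all $\nu$. Otherwise, the Riesz theorem would give $W\in L^2$ with $\mathbb E_tW=t$ on $[-B,B]$. But $t\mapsto\mathbb E_tW$ is bounded on $\mathbb R$, and it is real analytic because $\Pi$ has bounded support. This is a contradiction.

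Hence, for every $M$, some $\nu$ has $\int t\,d\nu>M\|\mathcal A\nu\|_2$. The total mass of $\nu$ equals $\langle\mathcal A\nu,1\rangle$. Subtracting this mass at zero leaves the first moment unchanged and at most doubles $\|\mathcal A\nu\|_2$. We may therefore assume that $\nu$ has mass zero and norm one.

For $0<\lambda\le1$, consider the laws $Q_0=|\nu|$ and $Q_1=|\nu|+\lambda\nu$. The induced $\chi^2$ divergence is at most $C_1\lambda^2\|\mathcal A\nu\|_2^2$, where $C_1$ does not depend on $\nu$. If $\mathcal A\nu=0$, take $\lambda=1$, and Lemma S1 gives $\mathcal L_n\gtrsim1$. Otherwise, take $\lambda=(100C_1n)^{-1/2}/\|\mathcal A\nu\|_2$ for large $n$. For large $M$, Lemma S1 then gives $\liminf\sqrt n\,\mathcal L_n\ge M/(60\sqrt{C_1})$. Since $M$ is arbitrary, (d) follows.

If $\Pi$ has finite support, the range of $\mathcal A$ is finite-dimensional. Were the first moment zero on the kernel of $\mathcal A$, it would be bounded by a multiple of $\|\mathcal A\nu\|_2$. The case $\mathcal A\nu=0$ therefore occurs, which proves (a). ∎

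## S.5 Proofs for Unknown Rationality Parameters

We first show that the scores tolerate a small error in the recorded rationality. We also construct a statistic $V$ that measures this error.

**Lemma S4.** *Fix $0<\ell<u$. There is $\delta_0>0$ such that the scores in Theorem 1(i) and (iii) have companion statistics $V$ with the following properties. The bounds hold for $|t|\le B$, $|\delta|\le\delta_0$ and all small $\eta$, with $L_\eta=\log(1/\eta)$.*

*(a) With one label, $\|V\|_\infty\le CL_\eta\eta^{-(1-\omega)/\omega}$ and*
$$|\mathbb E_{t,\delta}W-t|\le\eta+CL_\eta^2|\delta|,\qquad|\mathbb E_{t,\delta}V-\delta t|\le CL_\eta^3\eta+C|\delta|\big(|\delta|+L_\eta^{-1/2}\big).$$

*(b) With three labels, $\|V\|_\infty\le C\eta^{-\varepsilon}$ and*
$$|\mathbb E_{t,\delta}W-t|\le C\eta+C\eta^{-\varepsilon}|\delta|,\qquad|\mathbb E_{t,\delta}V-\delta t|\le C\eta+C\eta^{-\varepsilon}\delta^2.$$

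### S.5.1 Proof of Lemma S4

**Part (a).** We use the notation of Section S.1, with $K\asymp L_\eta$. Consider the compact region
$$\mathcal D=\{\zeta:\operatorname{Re}\zeta\ge0,\ g(\zeta^2)\ge\tau_0/2\}.$$
It contains $[\ell,u]$ in its interior. Its boundary consists of a segment $[-iy_0,iy_0]$ with $0<y_0<h$ and a smooth arc on which $|\Psi(\zeta^2)|\le e^{K\tau_0/2}$.

The region avoids the rays $\pm i[h,\infty)$. For small $\delta_0$, the functions
$$G(\zeta)=\partial_\delta f((\zeta+\delta)t)=tf'((\zeta+\delta)t)$$
are therefore analytic and uniformly bounded on a fixed neighborhood of $\mathcal D$. The jump of $\Psi(\zeta^2)$ across $[\ell,u]$ is $2ib$. Integrating clockwise,
$$\int_\ell^ubG\,d\sigma=\frac1{2i}\oint_{\partial\mathcal D}\Psi(\zeta^2)G(\zeta)\,d\zeta=\frac12\int_{-y_0}^{y_0}\Psi(-y^2)G(iy)\,dy+O(e^{K\tau_0/2}).\tag{S8}$$

On the segment, $\Psi(-y^2)=\cosh(KU(-y^2))$ is positive and $\tau_0-U(-y^2)\asymp y^2$. Hence
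$$I_K:=\frac12\int_{-y_0}^{y_0}\Psi(-y^2)\,dy\asymp K^{-1/2}e^{K\tau_0},$$
and the mean of $|y|$ under the normalized weight is $O(K^{-1/2})$.

Define $V=2Yb(\sigma)/(I_Kp(\sigma))$ for $\sigma\in[\ell,u]$, and $V=0$ otherwise. This statistic has the stated size. By (S8),
$$\partial_\delta\mathbb E_{t,\delta}V=G(0)+O(K^{-1/2})=t+O(|\delta|+K^{-1/2}).$$
At $\delta=0$ and $t\ne0$, (S1) and (S3) give
$$\mathbb E_{t,0}V=\frac{4\pi}{tI_K}\sum_{k\text{ odd}}\{\Psi(-v_k)-\Psi(\infty)\}.$$
For $v\ge h^2$, the number $U(-v)-i\pi$ is purely imaginary and is $O(v^{-1/2})$. Thus $|\Psi(-v)-\Psi(\infty)|\le CK^2/v$, and $|\mathbb E_{t,0}V|\le CK^2/I_K\le CL_\eta^3\eta$. Integrating in $\delta$ proves the bound for $V$.

For $W$, we have $\partial_\delta\mathbb E_{t,\delta}W=\frac{2}{\pi\Psi(0)}\int_\ell^ubG\sigma^{-2}\,d\sigma$. Use the contour in (S8) after removing the half-disc $|\zeta|<1/K$ from $\mathcal D$. On the new contour, $|\Psi(\zeta^2)|\le C\Psi(0)$ and $|\zeta|^{-2}\le K^2$. The derivative is therefore $O(K^2)$.

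**Part (b).** In the notation of Section S.3, put $V=\sum_q\lambda_qZ_{\sigma_q}$. Uniformly in $\sigma\in I$, the main term in (S5) equals
$$F(\sigma t)+\delta t\,\tilde F(\sigma t)+O(\delta^2).$$
Apply (S6) to $F(\zeta t)/\zeta$, $F(\zeta t)$ and $\tilde F(\zeta t)$, whose values at zero are $t$, $0$ and $1$. The remaining terms are bounded using $\sum_q|\lambda_q|\le C\eta^{-\varepsilon/2}$. ∎

### S.5.2 Proof of Theorem 3

We may assume that $n$ is large and $\varepsilon$ is small.

**Step 1: a consistent pilot.** Let $\chi_1,\chi_2,\dots$ list the monomials in $(\psi,\xi)$, scaled to be bounded by one for $\|\psi\|_2\le1$ and $\xi\in[\ell_0,u_0]$. For $\gamma\in\Gamma$ and a law $Q$ of $(\psi,t)$ on the unit ball times $[-B,B]$, define
$$M_q(\gamma,Q)=\iint\chi_q(\psi,\xi)f((\xi+\gamma^\top\psi)t)\,p(\xi)\,d\xi\,dQ,\qquad \hat M_q=\frac2n\sum_i\chi_q(\psi_i,\xi_{i1})Y_{i1}.$$
Let $Q_n$ be the average of the laws of $(\psi_i,\Delta_i)$. Then $\hat M_q$ has mean $M_q(\gamma_*,Q_n)$ and variance at most $4/n$. Let $(\tilde\gamma,\tilde Q)$ minimize $\sum_q2^{-q}\{\hat M_q-M_q(\gamma,Q)\}^2$.

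To prove identification, suppose that $(\gamma_1,Q_1)$ and $(\gamma_2,Q_2)$ have the same values $M_q$. Disintegrate both laws with respect to the sum of their $\psi$-marginals, obtaining finite measures $Q_{1\psi}$ and $Q_{2\psi}$. Polynomials are dense in the continuous functions, so for almost every $\psi$,
$$G_{Q_{1\psi}}(\xi+\gamma_1^\top\psi)=G_{Q_{2\psi}}(\xi+\gamma_2^\top\psi)\qquad\text{on }[\ell_0,u_0].$$
By analyticity, this identity holds on $\mathbb R$.

If $(\gamma_1-\gamma_2)^\top\psi\ne0$, then $G_{Q_{1\psi}}$ is odd about two distinct points, so it is periodic. It has a limit at infinity and vanishes at zero, so it vanishes identically. In particular, $\int t\,dQ_{1\psi}=0$. It follows that
$$\Big(\int t\,\psi\psi^\top dQ_1\Big)(\gamma_1-\gamma_2)=0.$$
Thus $\gamma_1=\gamma_2$ whenever this matrix has smallest singular value at least $\kappa$.

Fix $\rho>0$. The quadruples $(\gamma_1,Q_1,\gamma_2,Q_2)$ that satisfy this singular value bound and $\|\gamma_1-\gamma_2\|_2\ge\rho$ form a compact set in the weak topology. On it, the continuous function $\sum_q2^{-q}\{M_q(\gamma_1,Q_1)-M_q(\gamma_2,Q_2)\}^2$ has a positive lower bound. The triangle inequality and Markov's inequality now give
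$$\mathbb P(\|\tilde\gamma-\gamma_*\|_2\ge\rho)\le C_\rho/n.$$

**Step 2: one label.** Let $\Gamma_n\subset\Gamma$ be a $1/n$-net with $O(n^{d_2})$ points. For $\gamma\in\Gamma_n$, record the rationalities as $\xi_{ij}+\gamma^\top\psi_i$. The true values exceed these by $\delta_i=(\gamma_*-\gamma)^\top\psi_i$.

Shrink the range $[\ell_0,u_0]+\gamma^\top\psi_i$ to its largest subinterval with endpoints in $\{\iota,2\iota,\dots\}$, where $\iota>0$ is a small constant. Only finitely many subintervals occur, so the constants in Lemma S4 are uniform. Let $\omega'$ be the exponent of the subinterval. Construct $W_{i\gamma}$ and $V_{i\gamma}$ on it, with $\eta=n^{-\omega'/2}$.

The positive parts of the original ranges are bounded and have length at least $\min\{\kappa,u_0-\ell_0\}$. By uniform continuity, we can choose $\iota$ and $\rho$ so small that $\omega'\ge\omega_*-2\varepsilon$ whenever $\|\gamma-\gamma_*\|_2\le3\rho$. Put $r_n=n^{-\omega_*/2+2\varepsilon}$. After decreasing $\rho$ if necessary, Lemma S4(a) gives for all such $\gamma$
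$$\begin{gathered}\|W_{i\gamma}\|_\infty+\|V_{i\gamma}\|_\infty\le C\sqrt n\,r_n/\log n,\\ |\mathbb EW_{i\gamma}-\bar\Delta_i|\le Cr_n+Cn^\varepsilon|\delta_i|,\qquad|\mathbb EV_{i\gamma}-\delta_i\bar\Delta_i|\le Cr_n+\tfrac\kappa2|\delta_i|.\end{gathered}\tag{S9}$$

Let $\mathcal E(\gamma)=n^{-1}\sum_i\psi_iV_{i\gamma}$. Apply Hoeffding's inequality and a union bound. With probability at least $1-C/n$, every grid point within $3\rho$ of $\gamma_*$ satisfies
$$\begin{gathered}\|\mathcal E(\gamma)-\Sigma(\gamma_*-\gamma)\|_2\le Cr_n+\tfrac\kappa2\|\gamma-\gamma_*\|_2,\\ \Big|\sum_ic_i(W_{i\gamma}-\mathbb EW_{i\gamma})\Big|\le\sqrt n\,r_n\|c\|_2.\end{gathered}\tag{S10}$$

Let $\hat\gamma$ minimize $\|\mathcal E(\gamma)\|_2$ over the grid points within $2\rho$ of the pilot, and set $\hat W_i=W_{i\hat\gamma}$. Suppose that the pilot is within $\rho$ of $\gamma_*$ and that (S10) holds. The grid point nearest to $\gamma_*$ is then eligible, so $\|\mathcal E(\hat\gamma)\|_2\le Cr_n$. The singular value bound for $\Sigma$ gives $\|\hat\gamma-\gamma_*\|_2\le Cr_n$.

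By (S9), (S10) and $\|c\|_1\le\sqrt n\|c\|_2$,
$$\Big|\sum_ic_i(\hat W_i-\bar\Delta_i)\Big|\le Cn^{1/2+\varepsilon}r_n\|c\|_2.$$
Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem for $m\le2$.

**Step 3: three labels.** By compactness, the exponents of all possible ranges have a known lower bound $\omega_0>0$. Assume that $\varepsilon<\omega_0/16$, and reset $\rho=n^{-\omega_0/4}$. The estimator of Step 2, computed from the first labels, is within $\rho$ of $\gamma_*$ with probability at least $1-C/n$. Use it as the new pilot.

Construct the three-label statistics with $\eta=n^{-1/2}$, and put $r_n=n^{-1/2+2\varepsilon}$. Since $n^\varepsilon\rho\to0$, Lemma S4(b) gives (S9) for all grid points within $3\rho$ of $\gamma_*$. The argument following (S9) applies unchanged. It is uniform over the grid, so it does not require the pilot to be independent of the scores. ∎

## S.6 Proofs of Corollaries 1 and 2

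Take $c_i=\phi^\top\Lambda^{-1}z_i$. Then $\sum_ic_i\bar\Delta_i=\phi^\top\theta_*$, $\sum_ic_iW_i=\phi^\top\hat\theta$ and $\|c\|_2=\|\phi\|_{\Lambda^{-1}}$. Theorem 1 gives Corollary 1.

For Corollary 2 we use the standard pessimism argument (Jin, Yang and Wang, 2021). Condition on the prompt and the candidates. With probability at least $1-\alpha$, all $N$ intervals cover. On this event, the reward of $\hat a$ is at least its own lower bound, which is at least the lower bound for $a_*$. The latter is at least $r_{\theta_*}(s,a_*)-2q_{\alpha/N}\|\phi(s,a_*)\|_{\Lambda^{-1}}$. Off this event, the loss is at most $B$. Taking expectations completes the proof. ∎

## S.7 Supporting Lemmas

**Lemma S5** (Markov and Bernstein; see DeVore and Lorentz, 1993, Chapter 4). *Let $P$ be a polynomial of degree at most $L$ with $|P|\le1$ on $[-r,r]$. Then $|P'|\le L^2/r$ on $[-r,r]$, and for every complex $z$,*
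$$|P(z)|\le\Big(|z|/r+\sqrt{1+|z|^2/r^2}\Big)^L\le e^{L|z|/r}.$$
*In addition, the orthonormal Legendre polynomial of degree $q$ on $[-r,r]$ is bounded there by $\sqrt{(2q+1)/(2r)}$.*
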